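\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Sharp Network Dependence of Exact-Diffusion with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact-Diffusion removes the bias caused by heterogeneous data, but on non-convex problems it slows down by the factor $(1-\lambda)^{-1}$, where $1-\lambda$ is the spectral gap of the network. The existing guarantee for Exact-Diffusion with Momentum (EDM) has the same factor. In this paper, we ask whether a momentum buffer that is never communicated can improve the dependence on the network, and by how much. We prove that on every network with $\lambda\ge1/2$, the best constant tuning of EDM gives the factor $\Theta((1-\lambda)^{-2/3})$. For rings, tori and hypercubes we also determine the largest convergent step size, up to absolute constants, for every momentum parameter. We then show that several local buffers in series attain the optimal factor $(1-\lambda)^{-1/2}$ up to a logarithm. With stochastic gradients and a polynomially small gap, this variant has transient time $O(n^{3/2}/(1-\lambda))$ on $n$ agents. This improves on the $O(n^{5/3}/(1-\lambda))$ of Chebyshev-accelerated momentum tracking, using plain gossip and half the communication.
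\end{abstract}

\section{Introduction}
In decentralized learning, $n$ agents that communicate only with their neighbors solve
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}F_i(x,\xi_i),
\end{equation}
where the $f_i$ are smooth and possibly non-convex, and the distributions $\mathcal D_i$ may differ. Write $\delta=1-\lambda$ for the spectral gap of the mixing matrix. Two quantities measure the cost of decentralization. The \emph{network factor} is the multiplier of the $1/T$ rate when gradients are exact. The \emph{transient time} is the number of iterations after which the centralized rate $1/\sqrt{nT}$ holds when they are stochastic.

Exact-Diffusion (ED), also known as NIDS and D$^2$ \citep{ed,nids,d2}, corrects the heterogeneity bias while sending one vector per iteration. The analysis of \citet{suda} gives it network factor $\delta^{-1}$ and transient time $n^3\delta^{-2}$. The worst-case lower bounds for gossip algorithms are $\delta^{-1/2}$ and $n/\delta$. They are attained up to logarithms by methods with large batches and inner loops of accelerated gossip \citep{lu,yuan22}. Without inner loops, the DSMT method of \citet{dsmt} reaches transient time $n^{5/3}/\delta$. That work shows that momentum close to one reduces the noise in a gradient tracker. Its step size of order $\sqrt\delta$ comes from Chebyshev acceleration of the gossip step.

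\citet{edm} added heavy-ball momentum to ED. For step sizes $\alpha=O(\min\{\delta,1-\beta\}/L)$, where $\beta$ is the momentum parameter, they proved that the resulting EDM algorithm keeps the rate of ED. This parallels centralized results in which momentum matches SGD \citep{liu}. EDM is faster than ED in their experiments, and they leave the mechanism open. Since the momentum buffer is purely local, one might expect it to have no effect on the exponent of $\delta$. We show that it changes the exponent, and we find the exact value.

\begin{table}[ht]
\centering\small
\caption{\footnotesize Orders of the non-convex guarantees, with $\delta=1-\lambda$. The last transient time assumes that $1/\delta$ is polynomial in $n$. Corollary~\ref{cor:cascade} covers all networks.}
\begin{tabular}{lllll}
\toprule
Method & Work & Communication & Network factor & Transient time\\
\midrule
ED/D$^2$ & \citet{suda} & 1 vector & $\delta^{-1}$ & $n^3\delta^{-2}$\\
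EDM & \citet{edm} & 1 vector & $\delta^{-1}$ & $n^3\delta^{-2}$\\
DSMT & \citet{dsmt} & 2 vectors, Chebyshev & $\delta^{-1/2}$ & $n^{5/3}\delta^{-1}$\\
DeTAG & \citet{lu} & inner loops & $\widetilde O(\delta^{-1/2})$ & $\widetilde O(n\delta^{-1})$\\
\midrule
EDM & this paper & 1 vector & $\Theta(\delta^{-2/3})$ & $n^{5/3}\delta^{-4/3}$\\
$r$-EDM & this paper & 1 vector & $\widetilde O(\delta^{-1/2})$ & $n^{3/2}\delta^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We show that EDM behaves as if the spectral gap were
\begin{equation}\label{eq:gamma}
\gamma=\delta+\frac{\delta^2}{(1-\beta)^2}.
\end{equation}
It converges whenever $\alpha L\le c\min\{\gamma,\sqrt\delta\}$ for an absolute constant $c$, and $\gamma$ replaces $\delta$ in the noise term (Theorem~\ref{thm:edm}).
\item We prove matching lower bounds. On every network with $\lambda\ge1/2$, the best network factor at momentum $\beta$ has order $1/(1-\beta)+1/\gamma$. Its minimum over $\beta$ has order $\delta^{-2/3}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
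\item We pass this barrier by placing $r$ local buffers in series, with no change to the communication (Theorem~\ref{thm:cascade}). On a ring, the transient time is $O(n^3\log^2n)$, compared with $O(n^{11/3})$ for DSMT.
\end{enumerate}

Section 2 fixes the setting, Section 3 describes the algorithms, and Section 4 states the results. All proofs are in the Appendix.

\section{Preliminaries}
\subsection{Notations}
The rows of $X_t,G_t,U_t,M_t\in\R^{n\times d}$ are, respectively, the iterates $x_{i,t}$, the stochastic gradients $\nabla F_i(x_{i,t},\xi_{i,t})$, the true gradients $\nabla f_i(x_{i,t})$ and the momenta. Their row averages are $\bar x_t,\bar g_t,\bar u_t,\bar m_t$. The noise is $N_t=G_t-U_t$. We write $|\cdot|$ for the Euclidean norm. For matrices we use the \emph{normalized} inner product $\ip AB=\frac1n\operatorname{tr}(A^\top B)$, its norm $\|\cdot\|$, and $\|A\|_K^2=\ip A{KA}$. Let $P=I-\frac1n\mathbf1\mathbf1^\top$. We abbreviate
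\[
\eps=1-\beta\in(0,1],\qquad a=\alpha L,\qquad \eta=\alpha\eps .
\]
All agents start at $x_0$. Put $\Delta=f(x_0)-\inf f$, which we assume positive, and $\zeta=\|PU_0\|$. Our error measure is
\[
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\E\left[|\nabla f(\bar x_t)|^2+L^2\|PX_t\|^2\right].
\]
The symbols $\lesssim$ and $\asymp$ hide absolute constants. In each statement $c\in(0,1/2]$ is a sufficiently small absolute constant. In the proofs of the lemmas, hidden constants do not depend on $c$. Transient times treat $L,\Delta,\sigma,\zeta$ as constants.

\subsection{Assumptions}
\begin{assumption}\label{as:W}
The mixing matrix $W=(w_{ij})$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda=\lambda_2\ge\dots\ge\lambda_n>0$.
\end{assumption}
\begin{remark}
Let $K=W^{-1}-I$, with eigenvalues $\kappa_i=(1-\lambda_i)/\lambda_i$, and let $Q$ be its pseudo-inverse. On the range of $P$ we have $K\succeq\delta I$ and $Q\preceq\delta^{-1}I$.
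\end{remark}
\begin{assumption}\label{as:L}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.
\end{assumption}
\begin{assumption}\label{as:N}
Given the samples drawn before time $t$, the rows of $N_t$ are independent, with mean zero and second moment at most $\sigma^2$.
\end{assumption}
\begin{remark}
These assumptions hold throughout. They are those of \citet{edm} in the non-convex case, except that the individual $f_i$ need not be bounded below. The examples in our lower bounds satisfy that extra condition too.
\end{remark}

\section{Proposed Method}
\subsection{The Drawback of Exact-Diffusion on Sparse Networks}
All methods studied here take the form
\begin{equation}\label{eq:iter}
X_{t+1}=W\big(2X_t-X_{t-1}-\alpha(M_t-M_{t-1})\big),\qquad X_{-1}=X_0,\quad M_{-1}=0.
\end{equation}
ED uses $M_t=G_t$, and EDM uses $M_t=\beta M_{t-1}+\eps G_t$.

In the absence of gradients, the slowest disagreement mode of \eqref{eq:iter} has characteristic polynomial $z^2-2\lambda z+\lambda$. It is an oscillator with frequency about $\sqrt\delta$ and damping only about $\delta$. If every $f_i$ has curvature $-L$, the product of the two roots for ED becomes $\lambda(1+a)$. The oscillation therefore grows as soon as $a>\delta/\lambda$.

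\subsection{From One Momentum Buffer to Several}
A buffer averages about $1/\eps$ consecutive gradients. When $\eps\ll\sqrt\delta$, this window covers many periods of the oscillator, and the harmful feedback largely cancels. The price is that the average iterate reacts with delay $1/\eps$. This suggests a trade-off, which Section 4 makes precise. It also suggests using a filter that suppresses the oscillation more strongly at similar delay. Algorithm~\ref{alg} does so with $r$ buffers in series, and $r=1$ is EDM. Two buffers in series were used for error feedback by \citet{fat}.

\begin{algorithm}[ht]
\caption{Exact-Diffusion with $r$ momentum buffers ($r$-EDM), at agent $i$}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $x_{i,0}=\psi_{i,0}=x_0$, and $m^{[k]}_{i,-1}=0$ for $k=1,\dots,r$.
\For{$t=0,\dots,T-1$}
\State Sample $m^{[0]}_{i,t}=\nabla F_i(x_{i,t},\xi_{i,t})$;
\State Filter: $m^{[k]}_{i,t}=\beta m^{[k]}_{i,t-1}+(1-\beta)m^{[k-1]}_{i,t}$ for $k=1,\dots,r$;
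\State Adapt: $\psi_{i,t+1}=x_{i,t}-\alpha m^{[r]}_{i,t}$;
\State Correct and combine: $x_{i,t+1}=\sum_jw_{ij}(\psi_{j,t+1}+x_{j,t}-\psi_{j,t})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Auxiliary Variables}
Let $Y_t=PX_t$, $D_t=Y_t-Y_{t-1}$ and $v_t=\bar x_t-\bar x_{t-1}$. All three vanish at $t=0$. Multiplying \eqref{eq:iter} by $W^{-1}$ and separating the average gives
\begin{equation}\label{eq:split}
v_{t+1}=-\alpha\bar m_t,\qquad D_{t+1}-D_t+KY_{t+1}=-\alpha P(M_t-M_{t-1}).
\end{equation}
For a fixed horizon $T$, define
\[
\mathsf y=\sum_{t=1}^T\E\|Y_t\|^2,\qquad
\mathsf v=\sum_{t=1}^T\E|v_t|^2+\frac{\beta}{2\eps}\E|v_T|^2,\qquad
\mathsf s=\sigma^2T+\frac{\zeta^2}{\min\{\delta,\eps\}}.
\]
The first lemma controls the average iterate without assuming $a\lesssim\eps$.

\begin{lemma}\label{lem:avg}
For EDM with $a\le1/2$,
\begin{align}
\textstyle\sum_{t=1}^T\E\ip{\bar u_{t-1}}{v_t}&\le-\mathsf v/\alpha+\eta\sigma^2T/n,\label{eq:avg1}\\
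\mathsf v&\le2\alpha\Delta+2\alpha\eta\sigma^2T/n+2a^2\mathsf y,\label{eq:avg2}\\
\textstyle\sum_{t=0}^{T-1}\E|\nabla f(\bar x_t)|^2&\le2\Delta/\alpha+2L\mathsf v/\eta+L^2\mathsf y.\label{eq:avg3}
\end{align}
\end{lemma}

\subsection{Transformations and Consensus Inequalities}
Let $A_t=P(U_t-M_{t-1})$ and $R_{t+1}=P(U_t-M_t)$ for $t\ge0$, and put
\[
Z_t=\eps Y_t+\beta D_t,\quad \Pi_t=\beta KY_t-\eps D_t,\quad
\Lambda_t=\Pi_t+\eta A_t,\quad \Gamma_t=\Pi_t+\eta R_t.
\]
Here $Z_t/\eps$ is the usual auxiliary sequence of momentum methods \citep{yu,liu}, applied to the disagreement in place of the average. It obeys a primal--dual energy identity of the kind used for ED \citep{nids}.

\begin{lemma}\label{lem:id}
For EDM and every $t\ge0$,
\begin{equation}\label{eq:energy}
\|Z_{t+1}\|^2+\|\Gamma_{t+1}\|_Q^2+\|Z_{t+1}\|_K^2+\|\Gamma_{t+1}\|^2=\|Z_t-\eta PN_t\|^2+\|\Lambda_t\|_Q^2 .
\end{equation}
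Moreover,
\begin{equation}\label{eq:coer}
\|Z_t\|_K^2+\|\Pi_t\|^2\ge\beta^2\big(\delta^2\|Y_t\|^2+\delta\|D_t\|^2\big),\qquad
\|Z_t\|^2+\|\Pi_t\|_Q^2\ge\beta^2\delta\|Y_t\|^2 .
\end{equation}
\end{lemma}

The gradients feed energy into \eqref{eq:energy} mainly through the term $\ip{Y_t}{U_t-U_{t-1}}$. Bounding it by Lipschitz continuity loses too much. Since $U_t$ is a gradient, the term nearly telescopes, even without convexity. This is the idea behind the criterion of \citet{popov}; see \citet{lrp} for related multipliers in optimization. It yields our central estimate.

\begin{lemma}\label{lem:cons}
For EDM with $\eps^2\le\delta/4$ and $a\le c\min\{\sqrt\delta,\delta^2/\eps^2\}$,
\[
\eps\mathsf v\lesssim\eta\Delta+\eta^2\mathsf s,\qquad
\delta^2\mathsf y\lesssim\eta\Delta+\eta^2\mathsf s+a^2\mathsf v .
\]
\end{lemma}

For moderate momentum and for several buffers, a small-gain argument in the spirit of \citet{diging} suffices. We separate the response to the noise as \citet{edm} do. We sum it over the whole spectrum, as \citet{take} do for decentralized SGD and \citet{acs} do for gradient tracking.

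\begin{lemma}\label{lem:gain}
Let $r\ge1$, $\theta_i=(1+\beta\kappa_i/(2\eps^2))^{-r}$ and $\theta=\theta_2$. With $w=2-2\cos\omega$, let $J=\frac1\pi\int_0^\pi w(1+\beta w/\eps^2)^{-r}d\omega$. If $a\le c\min\{\eps/r,\delta/\eps,\delta/\sqrt\theta\}$, then $r$-EDM satisfies
\[
\mathcal E_T\lesssim\frac{\Delta}{\alpha T}+\frac{a\sigma^2}n+\mathcal R,\qquad
\mathcal R=\frac{a^2\sigma^2}{n}\sum_{i=2}^n\min\Big\{\frac1{\kappa_i},\frac J{\kappa_i^2}+\frac{\theta_i}{\kappa_i}\Big\}+\frac{a^2(\eps+\theta)\zeta^2}{\delta^2T}.
\]
\end{lemma}

\subsection{Non-Convex Rate of EDM}
\begin{theorem}\label{thm:edm}
Let $\beta\in[0,1)$ and let $\gamma$ be given by \eqref{eq:gamma}. If $\alpha L\le c\min\{\gamma,\sqrt\delta\}$, then for all $T\ge1$ EDM satisfies
\[
\mathcal E_T\lesssim\frac{\alpha L\sigma^2}n+\Big(1+\frac{\alpha L}{1-\beta}\Big)
\left[\frac\Delta{\alpha T}+\frac{\alpha^2L^2}{\gamma}\Big(\sigma^2+\frac{\zeta^2}{\min\{\delta,1-\beta\}\,T}\Big)\right].
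\]
\end{theorem}

When $1-\beta\ge\sqrt\delta$ we have $\gamma\asymp\delta$, and the bound has the form obtained by \citet{edm}. Larger momentum both widens the range of step sizes and reduces the network noise term.

\begin{corollary}\label{cor:tuned}
With $1-\beta=\alpha L=\min\big\{c\delta^{2/3},\big(\frac{nL\Delta}{\sigma^2T}\big)^{1/2},\big(\frac{\delta^2L\Delta}{\sigma^2T}\big)^{1/5}\big\}$, EDM satisfies
\[
\mathcal E_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\Big(\frac\sigma\delta\Big)^{2/5}\Big(\frac{L\Delta}T\Big)^{4/5}+\frac{L\Delta}{\delta^{2/3}T}+\frac{\zeta^2}{\delta^{1/3}T}.
\]
Its transient time is therefore $O(n^{5/3}\delta^{-4/3})$.
\end{corollary}

\subsection{Lower Bounds}
Fix an eigenvector $e$ of $W$ for $\lambda$ with $\frac1n\sum_ie_i^2=1$, and let $\chi=\max_i|e_i|$.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge1/2$, $\sigma=0$, $\alpha>0$ and $\beta\in[0,1)$.
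\begin{enumerate}
\item[(i)] If $\alpha L>\min\{4\gamma,\chi\sqrt{2\delta}\}$, there are bounded $L$-smooth functions $f_i:\R^3\to\R$ for which EDM, started at $0$, has $\inf_{t\ge0}|\nabla f(\bar x_t)|>0$.
\item[(ii)] For $f_i(x)=Lx^2/2$ and $x_0=1$, we have $\zeta=0$ and
$\sum_{t\ge0}|\nabla f(\bar x_t)|^2\ge\frac23L\Delta\big(\frac1{\alpha L}+\frac1{1-\beta}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
On rings, tori and hypercubes with uniform weights, a cosine or sign eigenvector gives $\chi\le\sqrt2$. On these networks Theorems~\ref{thm:edm} and~\ref{thm:lower} locate the boundary between convergence and failure, up to absolute constants, at
\[
\alpha L\asymp\begin{cases}
\delta,&\delta^{1/2}\le1-\beta,\\
\delta^2/(1-\beta)^2,&\delta^{3/4}\le1-\beta\le\delta^{1/2},\\
\delta^{1/2},&1-\beta\le\delta^{3/4}.
\end{cases}
\]
\end{remark}

For fixed $W$ and $L$, define the network factor $\mathcal C(\alpha,\beta)$ as the least $C\in[0,\infty]$ such that EDM with exact gradients satisfies
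\[
\frac1T\sum_{t=0}^{T-1}|\nabla f(\bar x_t)|^2\le C\,\frac{L\Delta+\zeta^2}{T}
\]
for all $T$ and all problems obeying Assumption~\ref{as:L}. The next result needs no condition on $\chi$.

\begin{corollary}\label{cor:sharp}
For every $W$ with $\lambda\ge1/2$,
\[
\inf_\alpha\mathcal C(\alpha,\beta)\asymp\frac1{1-\beta}+\frac1\gamma,\qquad
\inf_{\alpha,\beta}\mathcal C(\alpha,\beta)\asymp(1-\lambda)^{-2/3}.
\]
In particular, ED ($\beta=0$) has network factor of order exactly $(1-\lambda)^{-1}$.
\end{corollary}

\subsection{Non-Convex Rate with Several Buffers}
Let $S=\big(\sum_{i\ge2}(1-\lambda_i)^{-2}\big)^{1/2}$, so that $1/\delta\le S\le\sqrt n/\delta$.

\begin{theorem}\label{thm:cascade}
Let $r\ge2$, $\eps\le\sqrt\delta/4$, $(4\eps^2/\delta)^{r-2}\le\delta$ and $\alpha L\le c\eps/r$. Then for all $T\ge1$, $r$-EDM satisfies
\[
\mathcal E_T\lesssim\frac\Delta{\alpha T}+(1+\eps^4S^2)\frac{\alpha L\sigma^2}n+\frac{\zeta^2}{\sqrt\delta\,T}.
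\]
\end{theorem}

\begin{corollary}\label{cor:cascade}
Let $B\ge S$; if $\sigma=0$, it suffices that $B\ge1/\delta$. Choose
\[
1-\beta=\frac1{4\sqrt B},\qquad r=2+\Big\lceil\frac{\log(1/\delta)}{\log(4B\delta)}\Big\rceil,\qquad
\alpha L=\min\Big\{\frac{c(1-\beta)}r,\sqrt{\frac{nL\Delta}{\sigma^2T}}\Big\}.
\]
Then
\[
\mathcal E_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{r\sqrt B\,L\Delta}{T}+\frac{\zeta^2}{\sqrt\delta\,T},
\]
and the transient time is $O(nr^2B)$.
\end{corollary}

\begin{remark}
With exact gradients, $B=1/\delta$ gives the network factor $O(\delta^{-1/2}\log(2/\delta))$. If $1/\delta$ is polynomial in $n$, then $B=\sqrt n/\delta$ gives $r=O(1)$ and transient time $O(n^{3/2}/\delta)$. On uniformly weighted rings and on cubical tori of dimension two or three, the gaps $1-\lambda_i$ have order $\delta|k|^2$ for distinct nonzero lattice vectors $k$, so $S\asymp1/\delta$. There $B=S$ gives $O(n\delta^{-1}\log^2n)$, which matches the inner-loop methods up to logarithms.
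\end{remark}

\section{Conclusions}
Momentum accelerates Exact-Diffusion by keeping the gradients from exciting its weakly damped disagreement modes. One local buffer improves the exponent of the inverse spectral gap from $1$ to exactly $2/3$. Logarithmically many buffers bring it to $1/2$, up to a logarithmic factor.

Our lower bound on the network factor concerns the time-averaged gradient norm, with parameters that do not depend on the horizon. We have not shown that the stochastic transient times are tight, and we have not treated the Polyak--\L ojasiewicz case.

\appendix
\section{Some Basic Properties}
All second moments below are finite, by induction on $t$. Hence a term that appears on both sides of an inequality, with a small coefficient on the right, can be absorbed. Let $H_t$ have rows $\nabla f_i(\bar x_t)$. Smoothness gives
\begin{equation}\label{eq:lip}
\begin{gathered}
|\bar u_t-\nabla f(\bar x_t)|\le\|U_t-H_t\|\le L\|Y_t\|,\qquad \|H_t-H_{t-1}\|\le L|v_t|,\\
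\|U_t-U_{t-1}\|^2\le L^2(\|D_t\|^2+|v_t|^2).
\end{gathered}
\end{equation}

For a sequence $V$ that vanishes at negative times, let $(qV)_t=V_{t-1}$ and $\|V\|_{[T]}^2=\sum_{t=0}^{T-1}\E\|V_t\|^2$. Let $h(q)=\sum_jh_jq^j$ be analytic near the closed unit disc. Write $\|h\|_\infty$ for its maximum modulus on the unit circle, and $\|h\|_2^2=\sum_j|h_j|^2$ for its mean square there. Causality and Parseval's identity give $\|hV\|_{[T]}\le\|h\|_\infty\|V\|_{[T]}$. If $V$ is supported at $t=0$, then $\|hV\|_{[T]}^2\le\|h\|_2^2\E\|V_0\|^2$. If $V$ is a martingale difference sequence, then $\|hV\|_{[T]}^2\le T\|h\|_2^2\sup_t\E\|V_t\|^2$.

In $r$-EDM, $M=\ell G$ with $\ell(q)=(\eps/(1-\beta q))^r$. The coefficients of $\ell$ form a convolution of geometric distributions. They lie in $[0,\eps]$ and sum to one, and this distribution has mean $r\beta/\eps$. Thus $\|\ell\|_\infty\le1$ and $\|\ell\|_2^2\le\eps$.

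\begin{lemma}\label{lem:tf}
Let $s=1-q$ and $k_i=\ell/(s^2+\kappa_i)$ for $i\ge2$. In the notation of Lemma~\ref{lem:gain}, put $\Theta=2/\delta+4\theta/\delta^2$. Then
\[
\|sk_i\|_\infty^2\le\Theta,\quad \|k_i\|_\infty^2\le\frac{2\Theta}\delta,\quad
\|k_i\|_2^2\le\frac{4(\eps+\theta)}{\delta^2},\quad
\|sk_i\|_2^2\le\min\Big\{\frac2{\kappa_i},\frac{4J}{\kappa_i^2}+\frac{2\theta_i}{\kappa_i}\Big\}.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_i$ and $\phi=s/(s^2+\kappa)$. The poles $q=1\pm\sqrt{-\kappa}$ lie outside the closed disc. On the circle put $w=|s|^2$. Then $|\ell|^2=(1+\beta w/\eps^2)^{-r}$, so $J=\|s\ell\|_2^2$. For $q\ne1$ we have $\operatorname{Re}s=w/2$ and $\operatorname{Re}(1/s)=1/2$, so $\operatorname{Re}(1/\phi)\ge\kappa/2$. Hence $|\phi|\le2/\kappa$ and $|\phi|^2\le(2/\kappa)\operatorname{Re}\phi$. The mean value property gives $\|\phi\|_2^2\le2\phi(0)/\kappa\le2/\kappa$. In particular $\|sk_i\|_2^2\le2/\kappa$.

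Where $w\le\kappa/2$, we have $|s^2+\kappa|\ge\kappa/2$, and so
\[
|k_i|^2\le4|\ell|^2/\kappa^2,\qquad |sk_i|^2\le4w|\ell|^2/\kappa^2\le2/\kappa .
\]
Where $w\ge\kappa/2$, we have $|\ell|^2\le\theta_i$, and so
\[
|k_i|^2\le2\theta_i|\phi|^2/\kappa,\qquad |sk_i|^2\le\theta_i|\phi|^2 .
\]
Taking maxima and means, with $\kappa\ge\delta$ and $\theta_i\le\theta$, gives the claims.
\end{proof}

\section{Proof of Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:avg}]
By \eqref{eq:split}, $v_t=\beta v_{t-1}-\eta\bar g_{t-1}$. Therefore
\[
\eta\ip{\bar g_{t-1}}{v_t}\le\tfrac\beta2(|v_{t-1}|^2-|v_t|^2)-\eps|v_t|^2 .
\]
Also $\E\ip{\bar u_{t-1}-\bar g_{t-1}}{v_t}=\eta\E|\bar g_{t-1}-\bar u_{t-1}|^2\le\eta\sigma^2/n$. Summing gives \eqref{eq:avg1}.

By smoothness, \eqref{eq:lip} and Young's inequality,
\[
f(\bar x_t)-f(\bar x_{t-1})\le\ip{\bar u_{t-1}}{v_t}+\alpha L^2\|Y_{t-1}\|^2+\big(\tfrac1{4\alpha}+\tfrac L2\big)|v_t|^2 .
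\]
Summing and using \eqref{eq:avg1} and $L/2\le1/(4\alpha)$ gives \eqref{eq:avg2}.

Let $p_t=\nabla f(\bar x_t)$. Since $\eta\bar g_t=-\eps v_{t+1}-\beta(v_{t+1}-v_t)$, summation by parts gives
\begin{align*}
\eta\sum_{t=0}^{T-1}\ip{p_t}{\bar g_t}
&=-\eps\sum_{t=1}^T\ip{p_{t-1}}{v_t}+\beta\sum_{t=1}^T\ip{p_t-p_{t-1}}{v_t}-\beta\ip{p_T}{v_T}\\
&\le\eps\big(f(x_0)-f(\bar x_T)\big)+L\sum_{t=1}^T|v_t|^2+\frac\eps{2L}|p_T|^2+\frac{\beta L}{2\eps}|v_T|^2 .
\end{align*}
As $|p_T|^2\le2L(f(\bar x_T)-\inf f)$, the right side has expectation at most $\eps\Delta+L\mathsf v$. Finally, $2\E\ip{p_t}{\bar g_t}=2\E\ip{p_t}{\bar u_t}\ge\E|p_t|^2-L^2\E\|Y_t\|^2$, which gives \eqref{eq:avg3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:id}]
By \eqref{eq:split} and $M_t-\beta M_{t-1}=\eps G_t$,
\begin{align*}
Z_{t+1}-Z_t+\Gamma_{t+1}&=\beta(D_{t+1}-D_t+KY_{t+1})+\eta P(U_t-M_t)=-\eta PN_t,\\
\Gamma_{t+1}-\Lambda_t&=\beta KD_{t+1}-\eps(D_{t+1}-D_t)-\eta P(M_t-M_{t-1})=KZ_{t+1}.
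\end{align*}
So the right side of \eqref{eq:energy} equals $\|Z_{t+1}+\Gamma_{t+1}\|^2+\|\Gamma_{t+1}-KZ_{t+1}\|_Q^2$. On expanding, the cross terms cancel, which proves \eqref{eq:energy}. They also cancel in
\begin{align*}
\|Z_t\|_K^2+\|\Pi_t\|^2&=\beta^2(\|KY_t\|^2+\|D_t\|_K^2)+\eps^2(\|Y_t\|_K^2+\|D_t\|^2),\\
\|Z_t\|^2+\|\Pi_t\|_Q^2&=\beta^2(\|Y_t\|_K^2+\|D_t\|^2)+\eps^2(\|Y_t\|^2+\|D_t\|_Q^2),
\end{align*}
which proves \eqref{eq:coer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cons}]
Put $m=\min\{\delta,\eps\}$. The hypotheses give $\beta\ge1/2$ and
\begin{equation}\label{eq:small}
a^2\le c^2\delta,\qquad \eta L=a\eps\le cm,\qquad a\eps^2/\delta\le cm .
\end{equation}
Define
\begin{gather*}
\mathsf d=\sum_{t=1}^T\E\|D_t\|^2,\qquad
\mathsf z=\sum_{t=1}^T\E\big(\|Z_t\|_K^2+\|\Gamma_t\|^2\big),\qquad
\mathsf e=\E\big(\|Z_T\|^2+\|\Lambda_T\|_Q^2\big),\\
\mathsf b=\zeta^2+\eps^2\sigma^2T+\eps L^2\mathsf y+L^2\mathsf v/\eps .
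\end{gather*}

\emph{Step 1: the error of the buffer.} Let $C_t=P(H_t-M_{t-1})$. Then $\|C_0\|=\zeta$ and
\[
C_{t+1}=\big[\beta C_t+\eps P(H_t-U_t)-\eps PN_t\big]+P(H_{t+1}-H_t).
\]
By convexity and Assumption~\ref{as:N}, the bracket has second moment at most $\beta\E\|C_t\|^2+\eps L^2\E\|Y_t\|^2+\eps^2\sigma^2$. Young's inequality with weights $1+\eps/2$ and $1+2/\eps$ gives
\[
\E\|C_{t+1}\|^2\le(1-\tfrac\eps2)\E\|C_t\|^2+2\eps L^2\E\|Y_t\|^2+2\eps^2\sigma^2+\tfrac{3L^2}\eps\E|v_{t+1}|^2 .
\]
We sum over $t<T$ and use $\|A_t-C_t\|\le L\|Y_t\|$ and $R_{t+1}=\beta A_t-\eps PN_t$. This yields
\begin{equation}\label{eq:AR}
\eps\sum_{t=0}^{T-1}\E\big(\|A_t\|^2+\|R_{t+1}\|^2\big)\lesssim\mathsf b,\qquad
\E\|A_T\|^2\lesssim\mathsf b+L^2\E\|Y_T\|^2 .
\end{equation}

\emph{Step 2: the energy controls the disagreement.} Since $\Pi_t=\Gamma_t-\eta R_t=\Lambda_t-\eta A_t$, \eqref{eq:coer} and \eqref{eq:AR} give
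\[
\delta^2\mathsf y+\delta\mathsf d\lesssim\mathsf z+\frac{\eta^2\mathsf b}\eps,\qquad
\delta\E\|Y_T\|^2\lesssim\mathsf e+\frac{\eta^2}\delta\big(\mathsf b+L^2\E\|Y_T\|^2\big).
\]
Here $\eta^2\mathsf b/\eps\le\eta^2\mathsf s+\eta^2L^2\mathsf y+a^2\mathsf v$. As $\eta^2L^2\le c^2\delta^2$, absorption gives
\begin{equation}\label{eq:yd}
\delta^2\mathsf y+\delta\mathsf d\lesssim\mathsf z+a^2\mathsf v+\eta^2\mathsf s,\qquad
\delta\E\|Y_T\|^2\lesssim\mathsf e+\eta^2\mathsf b/\delta .
\end{equation}

\emph{Step 3: the telescoping term.} Let $\Phi_t=\frac1n\sum_if_i(x_{i,t})-\ip{U_t}{Y_t}$. Then $\Phi_0=f(x_0)$, and smoothness gives $\Phi_T\ge f(\bar x_T)-\frac L2\|Y_T\|^2$. Smoothness between $x_{i,t-1}$ and $x_{i,t}$ gives
\[
\ip{Y_t}{U_t-U_{t-1}}\le\Phi_{t-1}-\Phi_t+\ip{\bar u_{t-1}}{v_t}+\tfrac L2(\|D_t\|^2+|v_t|^2).
\]
Summing and applying \eqref{eq:avg1},
\begin{equation}\label{eq:popov}
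\sum_{t=1}^T\E\ip{Y_t}{U_t-U_{t-1}}\le\Delta-\frac{\mathsf v}\alpha+\frac{\eta\sigma^2T}n+\frac L2\big(\mathsf d+\mathsf v+\E\|Y_T\|^2\big).
\end{equation}

\emph{Step 4: the energy balance.} Summing \eqref{eq:energy}, with $Z_0=0$ and $\Lambda_0=\eta A_0$, gives
\[
\mathsf e+\mathsf z\le\eta^2\sigma^2T+\eta^2\|A_0\|_Q^2+\sum_{t=1}^T\E\big(\|\Lambda_t\|_Q^2-\|\Gamma_t\|_Q^2\big).
\]
Since $A_t-R_t=P(U_t-U_{t-1})$,
\[
\|\Lambda_t\|_Q^2-\|\Gamma_t\|_Q^2=2\eta\beta\ip{Y_t}{U_t-U_{t-1}}-2\eta\eps\ip{QD_t}{U_t-U_{t-1}}+\eta^2\big(\|A_t\|_Q^2-\|R_t\|_Q^2\big).
\]
The first terms are bounded by \eqref{eq:popov}. By \eqref{eq:lip}, the second terms contribute at most $2(a\eps^2/\delta)(\mathsf d+\mathsf v)$. For the third, $\E\|R_{t+1}\|_Q^2\ge\beta^2\E\|A_t\|_Q^2$. Together with $\eta^2\|A_0\|_Q^2$, they therefore contribute at most
\[
\frac{\eta^2}\delta\Big(\E\|A_T\|^2+2\eps\sum_{t=0}^{T-1}\E\|A_t\|^2\Big)\lesssim\frac{\eta^2}\delta\big(\mathsf b+L^2\E\|Y_T\|^2\big).
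\]
Move the term $-2\beta\eps\mathsf v$ coming from \eqref{eq:popov} to the left. By \eqref{eq:small},
\[
\mathsf e+\mathsf z+\eps\mathsf v\lesssim\eta\Delta+\eta^2\sigma^2T+cm(\mathsf d+\mathsf v)+c\delta\E\|Y_T\|^2+\eta^2\mathsf b/\delta .
\]
Again by \eqref{eq:small}, $\eta^2\mathsf b/\delta\le\eta^2\mathsf s+c^2m\delta\mathsf y+c^2\eps\mathsf v$. With the second part of \eqref{eq:yd}, we obtain
\[
\mathsf e+\mathsf z+\eps\mathsf v\lesssim\eta\Delta+\eta^2\mathsf s+c(\mathsf e+\eps\mathsf v)+cm(\mathsf d+\delta\mathsf y).
\]
Multiplying the first part of \eqref{eq:yd} by $m/\delta$ gives $m(\mathsf d+\delta\mathsf y)\lesssim\mathsf z+\eps\mathsf v+\eta^2\mathsf s$. For small $c$ we conclude that $\mathsf z+\eps\mathsf v\lesssim\eta\Delta+\eta^2\mathsf s$. This and \eqref{eq:yd} prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
The hypothesis implies $a^2\le c^2\delta$, $a\eps\le\delta$ and $a^2\Theta\le6c^2$.

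Let $z_0=x_0$ and $z_{t+1}=z_t-\alpha\bar g_t$. We have $|\nabla f(z_t)-\bar u_t|^2\le L^2(|\bar x_t-z_t|^2+\|Y_t\|^2)$. Summing the descent inequality for $f(z_t)$ therefore gives
\[
(1-a)\|\bar u\|_{[T]}^2\le2\Delta/\alpha+a\sigma^2T/n+L^2\|\bar x-z\|_{[T]}^2+L^2\|Y\|_{[T]}^2 .
\]
By \eqref{eq:split}, $\bar x-z=\alpha q\frac{1-\ell}{1-q}\bar g$. The coefficients of $\frac{1-\ell}{1-q}$ are tail probabilities, so they lie in $[0,1]$ and sum to at most $r/\eps$. Splitting $\bar g$ into $\bar u$ and noise gives $L^2\|\bar x-z\|_{[T]}^2\le2c^2\|\bar u\|_{[T]}^2+2a\sigma^2T/n$. Hence
\begin{equation}\label{eq:u}
\|\bar u\|_{[T]}^2\lesssim\Delta/\alpha+a\sigma^2T/n+L^2\|Y\|_{[T]}^2 .
\end{equation}
In the same way, $v=-\alpha q\ell\bar g$ gives $\|v\|_{[T]}^2\le2\alpha^2(\|\bar u\|_{[T]}^2+\eps\sigma^2T/n)$.

By \eqref{eq:split}, the component of $Y$ along the $i$th unit eigenvector of $W$ is $-\alpha qk_i$ applied to the corresponding component of
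\[
sG=s(U-H)+sH+sN .
\]
Each such component of $N_t$ has second moment at most $\sigma^2$, by independence across agents. Also $\|P(sH)_0\|=\zeta$, and $\|(sH)_t\|\le L|v_t|$ for $t\ge1$. Lemma~\ref{lem:tf} now gives
\[
L^2\|Y\|_{[T]}^2\lesssim a^2\Theta L^2\|Y\|_{[T]}^2+\frac{a^2\Theta}\delta L^2\|v\|_{[T]}^2+T\mathcal R .
\]
Absorbing the first term and inserting the bound on $v$,
\[
L^2\|Y\|_{[T]}^2\lesssim\frac{a^2}\delta\Big(\|\bar u\|_{[T]}^2+\frac{\eps\sigma^2T}n\Big)+T\mathcal R\le c^2\|\bar u\|_{[T]}^2+\frac{a\sigma^2T}n+T\mathcal R .
\]
Combine this with \eqref{eq:u} and $|\nabla f(\bar x_t)|^2\le2|\bar u_t|^2+2L^2\|Y_t\|^2$ to finish.
\end{proof}

\section{Proof of Theorem \ref{thm:edm}}
\begin{proof}[Proof of Theorem \ref{thm:edm}]
Suppose first that $\eps^2>\delta/4$. Then $\delta\le\gamma\le5\delta$, so $a\le5c\delta$, and also $a\le2c\eps$. For small $c$, Lemma~\ref{lem:gain} applies with $r=1$. Since $\theta\le1$, it gives $\mathcal R\le a^2\sigma^2/\delta+2a^2\zeta^2/(\delta^2T)$, and the claim follows.

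Now let $\eps^2\le\delta/4$. Then $\gamma\le\frac54\delta^2/\eps^2$, so Lemma~\ref{lem:cons} applies for small $c$. Put $\rho=a^2\eps/\delta^2$. We claim that
\[
\mathsf v\lesssim\alpha\big(\Delta+\eta\sigma^2T/n+\rho\eta\mathsf s\big).
\]
For $\rho\ge1$ this follows from the first bound of Lemma~\ref{lem:cons}. For $\rho\le1$, its second bound gives $a^2\mathsf y\lesssim\rho\alpha(\Delta+\eta\mathsf s)+c^4\mathsf v$, which we insert into \eqref{eq:avg2}. The claim and Lemma~\ref{lem:cons} give
\[
\frac{L\mathsf v}\eta\lesssim\frac{L\Delta}\eps+\frac{a\sigma^2T}n+a\rho\mathsf s,\qquad
L^2\mathsf y\lesssim\frac{a\eps^2}{\delta^2}\cdot\frac{L\Delta}\eps+\eps\rho\mathsf s+a\rho\frac{L\mathsf v}\eta .
\]
Here $a\eps^2/\delta^2\le1$ and $a\rho=(a^2/\delta)(a\eps/\delta)\le1$. By \eqref{eq:avg3},
\[
T\mathcal E_T\lesssim\frac\Delta\alpha+\frac{L\Delta}\eps+\frac{a\sigma^2T}n+(a+\eps)\rho\mathsf s .
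\]
Finally, $(a+\eps)\rho=(1+a/\eps)a^2\eps^2/\delta^2\lesssim(1+a/\eps)a^2/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuned}]
If $\eps=a\le c\delta^{2/3}$, then $a\le c\sqrt\delta$ and $a\le c\delta^2/a^2\le c\gamma$. Theorem~\ref{thm:edm} gives
\[
\mathcal E_T\lesssim\frac{L\Delta}{aT}+\frac{a\sigma^2}n+\frac{a^4\sigma^2}{\delta^2}+\Big(\frac{a^4}{\delta^3}+\frac{a^3}{\delta^2}\Big)\frac{\zeta^2}T .
\]
The last bracket is at most $2\delta^{-1/3}$. Substituting the stated value of $a$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
For $h\in\R^n$ with average $\bar h$, let
\[
\mathcal M_h(z)=(z-\beta)\big((z-1)^2I+z^2K\big)+\eta z(z-1)\operatorname{diag}(h).
\]
This is the characteristic matrix of EDM on the functions $h_ix^2/2$. The next lemma turns an undamped mode into a circular trajectory reached from the prescribed initialization. Planar cycles were used to prove lower bounds for the centralized heavy-ball method by \citet{gtd}.

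\begin{lemma}\label{lem:cycle}
Suppose that $\max_i|h_i|<L$, $\bar h\ne0$, and $\mathcal M_h(z)$ is singular for some $z\ne1$ with $|z|=1$. Then the conclusion of Theorem~\ref{thm:lower}(i) holds.
\end{lemma}
\begin{proof}
\emph{The trajectory.} Let $p\in\mathbb C^n$ be a nonzero null vector, with average $\bar p$. Set $\hat X_t=pz^t$ for $t\ge1$ and $\hat X_t=0$ for $t\le0$. With $V_t=(I+K)\hat X_{t+1}-2\hat X_t+\hat X_{t-1}$, define
\[
\hat G_{-1}=0,\qquad \eta(\hat G_t-\hat G_{t-1})=-(V_t-\beta V_{t-1})\quad(t\ge0).
\]
By \eqref{eq:iter}, EDM fed with the gradients $\hat G_t$ produces $\hat X_t$. Let $b_t=\hat G_t-\operatorname{diag}(h)\hat X_t$. Since $\mathcal M_h(z)p=0$, we have $b_t=b_2$ for $t\ge2$. The identity $\eta\bar g_t=\beta v_t-v_{t+1}$ shows that, for $t\ge2$, the average of $b_t$ is a fixed multiple of $z^t$. It is also constant and $z\ne1$, so it is zero.

\emph{The functions.} Write points of $\R^3$ as $(y,\tau)\in\mathbb C\times\R$. The last coordinate serves as a clock. Let $L'=\max_i|h_i|>0$, and let $\tau_t$ be the iterates of EDM from $0$ when all agents hold $-L'\arctan\tau$. The agents stay in agreement, and $\tau_t$ is strictly increasing because the derivative is negative.

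Choose smooth maps $\mathfrak b_i:\R\to\mathbb C$ that equal the $i$th entry of $b_0$ near $(-\infty,\tau_0]$, of $b_1$ near $\tau_1$, and of $b_2$ near $[\tau_2,\infty)$. Let $\psi$ be smooth, compactly supported and equal to $1$ on the unit disc. Let $\varphi:\R\to\R$ be bounded and $1$-smooth, with $\varphi(x)=x^2/2$ on $[-1,1]$. Define
\[
f_i(y,\tau)=h_i\big(\varphi(\operatorname{Re}y)+\varphi(\operatorname{Im}y)\big)-L'\arctan\tau+\varrho\,\psi(y)\ip{\mathfrak b_i(\tau)}{y},
\]
using the real inner product on $\mathbb C$. The first two terms together are $L'$-smooth, and the last has Hessian $O(\varrho)$. For small $\varrho>0$, the $f_i$ are therefore bounded with smoothness constant less than $L$, and $\varrho\max_i|p_i|<1$.

At $(\varrho\hat X_{t,i},\tau_t)$, the $y$-gradient of $f_i$ is $\varrho\hat G_{t,i}$ and its $\tau$-derivative is that of $-L'\arctan\tau$. By induction, these points are the iterates of EDM.

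\emph{The gradient at the average.} For $t=0,1$, the $\tau$-derivative of $f$ at $\bar x_t$ is nonzero. For $t\ge2$, its $y$-gradient is $\varrho\bar h\bar pz^t$. This finishes the proof if $\bar p\ne0$.

If $\bar p=0$, choose $j$ with $p_j\ne0$ and add $\varrho'\psi_1(y)\psi_2(\tau)$ to $f_j$. Here $\psi_1$ is smooth and supported in $|y|<\varrho|p_j|/2$, with $\nabla\psi_1(0)\ne0$. The smooth function $\psi_2$ vanishes near $(-\infty,\tau_1]$ and equals $1$ on $[\tau_2,\infty)$. For small $\varrho'>0$, the function $f_j$ remains $L$-smooth. Agent $j$ never enters the support of the new term, so the trajectory is unchanged. For $t\ge2$, the $y$-gradient of $f$ at $\bar x_t=(0,\tau_t)$ is now the nonzero constant $\varrho'\nabla\psi_1(0)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\kappa=\kappa_2\le2\delta$.

\emph{Part (i) when $a>4\gamma$.} Let $w=\kappa\eps/(\kappa+\eps)\in(0,1)$ and $\nu=(\kappa-\beta w)/\eta$. Comparing coefficients shows that
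\[
(z-\beta)\big((z-1)^2+\kappa z^2\big)-\eta\nu z(z-1)=\big(z^2-(2-w)z+1\big)\big((1+\kappa)z-\beta\big).
\]
The quadratic factor has non-real roots on the unit circle. At these roots $\mathcal M_h(z)e=0$ for $h=-\nu\mathbf1$. Moreover,
\[
0<\alpha\nu=\kappa+\frac{\beta\kappa^2}{\eps(\kappa+\eps)}\le4\gamma<a,
\]
so $\nu<L$ and Lemma~\ref{lem:cycle} applies.

\emph{Part (i) when $a>\chi\sqrt{2\delta}$.} Choose $\nu$ with $\sqrt\kappa/\alpha<\nu<L/\chi$. Consider $h=\mu\mathbf1-\vartheta\nu e$ for $\vartheta\in[0,1]$ and a small $\mu>0$. Then $\bar h=\mu$ and $\max_i|h_i|<L$. In an orthonormal eigenbasis of $W$, the first row of $\mathcal M_h(z)$ is divisible by $z-1$. Hence $d_\vartheta(z)=\det\mathcal M_h(z)/(z-1)$ is a polynomial. Its degree is $3n-1$, its leading coefficient is $\det(I+K)$, and
\[
d_\vartheta(1)=\eta\mu\prod_{i\ge2}(\eps\kappa_i)\ne0 .
\]

At $\vartheta=0$, this polynomial is the product of $z^2-(1+\beta-\eta\mu)z+\beta$ and $n-1$ cubics. The quadratic has its roots in the open unit disc when $0<\eta\mu<2$. As $\mu\to0$, the moduli of the roots of the cubics tend to $\beta$ and $\sqrt{\lambda_i}$. So for small $\mu$ all roots of $d_0$ lie in the open disc.

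At $\vartheta=1$ and $\mu=0$, take $z=1+x$ and $p=\mathbf1+xe/\sqrt\kappa$ with $x>0$. Then
\[
\tfrac1np^\top\mathcal M_h(1+x)p=2\eps\big(1-\alpha\nu/\sqrt\kappa\big)x^2+O(x^3).
\]
Fix $x$ so small that this is negative. It remains negative for small $\mu>0$. For real $z$ the matrix $\mathcal M_h(z)$ is symmetric, and it is positive definite for large $z$. Hence $d_1$ has a real root greater than $1$.

By continuity of the roots, some $d_\vartheta$ has a root on the unit circle. That root is not $1$, so Lemma~\ref{lem:cycle} applies.

\emph{Part (ii).} The agents agree, and $x_{t+1}+\beta x_{t-1}=\phi x_t$ with $\phi=1+\beta-a\eps$ and $x_{-1}=x_0=1$. We may assume that $\Sigma=\sum_{t\ge0}x_t^2$ is finite. Let $\Sigma'=\sum_{t\ge0}x_tx_{t+1}$. Multiplying the recursion by $x_t$, and separately by $x_{t+1}-\beta x_{t-1}$, and summing gives
\[
(1+\beta)\Sigma'+\beta=\phi\Sigma,\qquad (1-\beta^2)\Sigma-1-\beta^2=\phi(\eps\Sigma'-\beta).
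\]
Eliminating $\Sigma'$ gives $a\eps^2\big(2(1+\beta)-a\eps\big)\Sigma=(1+\beta)\eps^2+2a\eps\beta$. Therefore $2\Sigma\ge1/a+\beta/\eps$. Adding $\Sigma\ge1$ gives $3\Sigma\ge1/a+1/\eps$. The sum of the squared gradients is $2L\Delta\Sigma$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
If $\mathcal C(\alpha,\beta)$ is finite, then $a\le4\gamma$ by Theorem~\ref{thm:lower}(i). Part (ii) then gives $\mathcal C(\alpha,\beta)\gtrsim1/\gamma+1/\eps$.

Next, $\min\{\eps,\gamma\}\le2\delta^{2/3}$, because $\eps\ge\delta^{2/3}$ implies $\gamma\le2\delta^{2/3}$. So $a=\frac c2\min\{\eps,\gamma\}$ is admissible in Theorem~\ref{thm:edm}, and it satisfies $a^3\le\gamma\min\{\delta,\eps\}$. That theorem gives $\mathcal C(\alpha,\beta)\lesssim1/a\lesssim1/\eps+1/\gamma$.

Finally, $1/\eps+1/\gamma$ is always at least $\frac12\delta^{-2/3}$, and it is at most $2\delta^{-2/3}$ when $\eps=\delta^{2/3}$.
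\end{proof}

\section{Proof of Theorem \ref{thm:cascade}}
\begin{proof}[Proof of Theorem \ref{thm:cascade}]
Since $\beta\ge3/4$ and $\kappa_i\ge\delta$ for $i\ge2$,
\[
\theta_i\le(4\eps^2/\kappa_i)^r\le(4\eps^2/\kappa_i)^2\delta\le\min\{\delta,16\eps^4/\kappa_i\}.
\]
Thus $\delta/\sqrt\theta\ge\eps$ and $\delta/\eps\ge\eps$, so Lemma~\ref{lem:gain} applies. On $[0,\pi]$ we have $4\omega^2/\pi^2\le w\le\omega^2$. As $r\ge2$,
\[
J\le\frac1\pi\int_0^\infty\omega^2\Big(1+\frac{\omega^2}{5\eps^2}\Big)^{-2}d\omega\lesssim\eps^3 .
\]
Using $\kappa_i\ge1-\lambda_i$ and $a\le\eps\le\sqrt\delta$, we obtain
\[
\mathcal R\lesssim\frac{a^2\eps^3S^2\sigma^2}n+\frac{a^2(\eps+\delta)\zeta^2}{\delta^2T}\lesssim\eps^4S^2\frac{a\sigma^2}n+\frac{\zeta^2}{\sqrt\delta\,T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cascade}]
We have $4\eps^2/\delta=1/(4B\delta)\le1/4$, so the stated parameters satisfy the hypotheses of Theorem~\ref{thm:cascade}. If $B\ge S$, then $\eps^4S^2\le1$. If $\sigma=0$, the noise term vanishes. Substituting $\alpha$ gives the bound. Since $B\ge1/\delta$, its last two terms are $O(1/\sqrt{nT})$ once $T\ge nr^2B$.
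\end{proof}

\end{document}
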